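\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fh}{\mathfrak{h}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\setlist[enumerate]{label=(\alph*)}

\begin{document}
\title{Reconstruction of Rooted Phylogenies under Every Smooth Proper Submodel of the General Markov Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
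\maketitle

\begin{abstract}
A phylogeny orders evolutionary events only once it has a root, and the general Markov model of substitution cannot supply one. Kaehler showed that the strand-symmetric model can, if base composition is sufficiently asymmetric at every internal node. We prove that no symmetry is needed. For every smooth family of positive transition matrices of lower dimension than the general Markov model, on any number of states, a bifurcating root with an unconstrained distribution is identifiable for almost all parameters. The bound on the dimension is sharp. For models defined by any permutation symmetry, we give necessary and sufficient conditions for identifiability of the rooted tree and of the full model. These involve the root distribution alone. We also prove consistency of maximum likelihood, and give an explicit estimator of the rooted tree whose sequence length requirement has the optimal dependence on the asymmetry at the root.
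\end{abstract}

\section{Introduction}

Whether a trait is ancestral or derived, and which of two lineages diverged first, are questions about the root of a phylogeny. The root is normally imported from outside the substitution model, through an outgroup or a molecular clock. The likelihood of a stationary, reversible model does not depend on it. At the other extreme, the general Markov model is flexible enough to put it at any node \citep{chang}. This paper concerns the models in between.

\citet{yang} fitted models in which base frequencies vary between branches, and found that the likelihood responds to the position of the root. \citet{yap} obtained good root estimates from a single rate matrix started away from equilibrium. \citet{hannaford} studied branch-specific versions of the multiplicatively closed Lie Markov models of \citet{sumner}, and checked by simulation that the root can be inferred. The evidence for identifiability in these studies is empirical.

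\citet{kaehler} gave a proof for one model, and his is the closest work to ours. His Theorem~3.1 assumes four states, strand-symmetric transition matrices, nodes of degree at most three, and four inequalities on the base composition at every internal node. Given a convention for labelling hidden states, it identifies the rooted tree and all parameters. He asks whether other models can be treated and whether his conditions can be weakened.

Strand symmetry is one of the equivariant models of \citet{draisma}. These are usually studied with a symmetric root distribution, in which case the root is lost; see \citet{casanellas} for a recent account. \citet{coons} recover it in the two-state symmetric model by assuming a clock. In group-based models, a free root distribution enters the Fourier parametrisation much as an extra pendant edge would \citep{evans,sturmfels}, which suggests that it is informative. We know of no earlier criterion that applies to substitution models in general.

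Our main result, Theorem~\ref{main}, is such a criterion. Suppose that the edge matrices on $k$ states range over a smooth family of positive matrices, and that the root has degree two and a free distribution. If the family has dimension less than $k(k-1)$, the dimension of the general Markov model, then the rooted tree is identifiable for almost all parameters. So is every edge matrix away from the root, up to the labelling of hidden states. If the family has full dimension and contains arbitrarily short branches, the conclusion fails. The theorem and its variants cover branch-specific GTR and HKY models, the models of Yang and Roberts and of Yap and Speed without rate variation among sites, and every Lie Markov model other than the general one.

For equivariant models we remove the words ``almost all''. With positive matrices, the rooted tree is identifiable exactly when the root distribution is not symmetric (Theorem~\ref{eqroot}). The full model is identifiable exactly when the root distribution has a property that we call separation (Theorem~\ref{full}). Under strand symmetry, separation is Kaehler's set of four inequalities. They are thus needed only at the root, and there they cannot be weakened.

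Several ideas are borrowed. We use Chang's spectral method, and Kaehler's device of comparing a two-taxon distribution with its image under a symmetry. The principle that a restricted class of conditional distributions can reveal a direction, because Bayes' rule leads out of the class, is familiar in causal inference \citep{peters,figueiredo}. For an arbitrary family it is false (Example~\ref{reversible}). Our main new step, Lemma~\ref{escape}, shows that it becomes true for the product of the two matrices at a root.

Section~\ref{notation} fixes notation. Section~\ref{ident} proves the identifiability results, first for two taxa, then for the topology and the full model, and finally in continuous time. Section~\ref{data} treats estimation, and Section~\ref{discussion} describes what remains open.

\section{Markov Models on Rooted Trees: Notation}\label{notation}

Let $T$ be a set of at least two taxa. A {\it rooted topology} is a finite tree whose nodes of degree one, the {\it terminal nodes}, are the elements of $T$, together with a distinguished node $r$. The root $r$ may have any degree, including one. All other internal nodes have degree at least three. The {\it unrooted topology} is obtained by forgetting which node is the root, and suppressing it if it has degree two. Names of internal nodes are immaterial. We write $u\to v$ for an edge directed away from $r$, and $a\wedge b$ for the most recent common ancestor of $a$ and $b$. Every node is $a\wedge b$ for some $a,b\in T$, possibly equal.

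The states are $1,\dots,k$, with $k\ge2$. A {\it model} $\theta$ consists of a rooted topology, a row vector $\pi$ giving the distribution at the root, and a stochastic {\it edge matrix} $P^{uv}$ for each edge $u\to v$. It defines a Markov process $(X_v)$ on the tree, with distribution $p_\theta$ on the terminal nodes. A model is {\it regular} if $\pi$ is positive and its edge matrices are invertible and are not permutation matrices. A regular model is {\it positive} if all entries of its edge matrices are positive. Two models {\it agree on pairs}, or {\it on triples}, if they give the same distribution to every set of at most two, or three, terminal nodes.

For arbitrary nodes $u,v$ of a regular model, let $\pi^u$ be the distribution of $X_u$, and put
\[
\Pi^u=\diag\pi^u,\qquad J^{uv}(i,j)=\Pr(X_u=i,X_v=j),\qquad P^{uv}=(\Pi^u)^{-1}J^{uv}.
\]
An invertible matrix has no zero column, so every $\pi^u$ is positive. If $m$ lies on the path from $u$ to $v$, then
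\begin{equation}\label{path}
P^{uv}=P^{um}P^{mv},\qquad J^{uv}=(P^{mu})^\top\Pi^mP^{mv}.
\end{equation}
Writing $\Pi=\diag\pi$, define the {\it reversal} of a matrix $A$ with respect to $\pi$ by
\[
A^{[\pi]}=\diag(\pi A)^{-1}A^\top\Pi .
\]
Bayes' rule says that $P^{vu}=(P^{uv})^{[\pi^u]}$. In particular, every $P^{uv}$ is invertible.

Primes refer to a second model $\theta'$. We call $\theta$ and $\theta'$ {\it equivalent} if they differ only in the labelling of hidden states. That is, they have the same rooted topology, and there are permutation matrices $R_v$, equal to $I$ for $v\in T$, such that $\pi'=\pi R_r^\top$ and $P'^{uv}=R_uP^{uv}R_v^\top$ on every edge.

Let $\Delta$ be the open simplex of positive distributions. Let $\Gamma$ be the group of invertible real $k\times k$ matrices with row sums one. Its Lie algebra $\cL$ consists of the matrices with row sums zero, and has dimension $k(k-1)$. The words ``null'' and ``almost every'' refer to Lebesgue measure, and $\cH^s$ is $s$-dimensional Hausdorff measure. An {\it immersion} is a $C^1$ map whose derivative is everywhere injective. A countable union of $C^1$ images of open subsets of $\R^d$ has $\cH^{d+1}$-measure zero.

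\section{Identifiability of Rooted Models}\label{ident}

\subsection{Rooted Topologies with Two Taxa}

Suppose that the root has two children $u$ and $v$, with $P^{ru}=A$ and $P^{rv}=B$. Then $P^{uv}=A^{[\pi]}B$. We first show that this product almost never lies in a prescribed set of the same dimension as the range of $B$.

\begin{lem}\label{escape}
Let $A$ be a positive, invertible stochastic matrix. Let $U\subseteq\R^d$ be open, where $1\le d<k(k-1)$, and let $\psi:U\to\Gamma$ be an immersion. If $\cN$ is a set of matrices with $\cH^{d+1}(\cN)=0$, then
\[
\{(\pi,x)\in\Delta\times U: A^{[\pi]}\psi(x)\in\cN\}
\]
is a null set.
\end{lem}

\begin{example}\label{reversible}
The second factor matters. Reversal multiplies $A^\top$ by diagonal matrices, so it preserves Kolmogorov's cycle criterion. Hence $A^{[\pi]}$ is reversible for every $\pi$ whenever the positive matrix $A$ is. In the family of all positive, invertible, reversible matrices, a root of degree three can therefore be moved to any other node.
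\end{example}

\begin{proof}[Proof of Lemma~\ref{escape}]
Put $\Phi(\pi,x)=A^{[\pi]}\psi(x)$. We claim that the derivative of $\Phi$ has rank at least $d+1$ almost everywhere.

For a column vector $z$, let $\pi_t(i)$ be proportional to $\pi(i)e^{tz(i)}$. The normalising constant cancels from $A^{[\pi_t]}$, and differentiation gives
\[
\frac{d}{dt}A^{[\pi_t]}\Big|_{t=0}=A^{[\pi]}\diag z-\diag\bigl(A^{[\pi]}z\bigr)A^{[\pi]}.
\]
Given a state $l$, choose $z$ so that $A^{[\pi]}z$ is the coordinate vector $e_l$. The derivative is then $A^{[\pi]}Z_l(\pi)$, where
\[
Z_l(\pi)=\diag z-\Pi^{-1}(A^\top)^{-1}e_le_l^\top A^\top\Pi .
\]
This matrix belongs to $\cL$, since every reversal has row sums one. Its off-diagonal entries are
\begin{equation}\label{entries}
Z_l(\pi)(i,j)=-A^{-1}(l,i)\,A(j,l)\,\frac{\pi(j)}{\pi(i)},\qquad i\ne j.
\end{equation}

Fix $x$, and let $L=(\operatorname{im}d\psi_x)\,\psi(x)^{-1}$. This is a $d$-dimensional subspace of $\cL$. For each $l$, the image of $d\Phi$ at $(\pi,x)$ contains
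\[
A^{[\pi]}\bigl(L+\R Z_l(\pi)\bigr)\psi(x).
\]
It therefore suffices to find $l$ such that $Z_l(\pi)\notin L$ for almost every $\pi$.

The off-diagonal entries are coordinates on $\cL$, and $L\ne\cL$. So some non-zero functional $\sum_{i\ne j}w_{ij}Z(i,j)$ vanishes on $L$. Choose $i_0\ne j_0$ with $w_{i_0j_0}\ne0$, and then choose $l$ with $A^{-1}(l,i_0)\ne0$. By \eqref{entries}, the value of the functional at $Z_l(\pi)$ is a linear combination of the distinct Laurent monomials $\pi(j)/\pi(i)$. The coefficient of $\pi(j_0)/\pi(i_0)$ is non-zero, because $A(j_0,l)>0$. A non-zero Laurent polynomial that is homogeneous of degree zero vanishes only on a null subset of $\Delta$. The set where the rank is at most $d$ is relatively closed, so Fubini's theorem proves the claim.

Near a point of rank at least $d+1$, there is a projection $q$ onto $d+1$ matrix entries for which $q\circ\Phi$ is a submersion. Since $q$ is Lipschitz, $q(\cN)$ is null in $\R^{d+1}$. The preimage of a null set under a $C^1$ submersion is null. Countably many such neighbourhoods cover the points of rank at least $d+1$, and the lemma follows.
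\end{proof}

When the matrices have a symmetry, more can be said. Fix a group $G$ of permutations of the states, and write $\pi_g(i)=\pi(gi)$.

\begin{dfn}
A matrix $P$ is {\it equivariant} if $P(gi,gj)=P(i,j)$ for all $g\in G$ and all $i,j$. A model is equivariant if its edge matrices are; its root distribution is unrestricted. A distribution $\pi\in\Delta$ is {\it invariant} if $\pi_g=\pi$ for all $g$. The {\it profile} of a state $i$ is the vector $(\pi(gi)/\pi(i))_{g\in G}$. We call $\pi$ {\it separating} if the $k$ profiles are distinct.
\end{dfn}

Products and inverses of equivariant matrices are equivariant, and $(\pi P)_g=\pi_gP$ for equivariant $P$.

\begin{example}\label{groups}
Strand symmetry is the case $G=\langle(14)(23)\rangle$. Here $\pi$ is separating when $\pi(1)/\pi(4)$, $\pi(2)/\pi(3)$ and their reciprocals are four distinct numbers. This is Kaehler's compositional asymmetry. For the Jukes--Cantor model, $G$ is the full symmetric group and every non-uniform $\pi$ is separating.

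In general, for $i\ne j$, the equation $\pi(gi)\pi(j)=\pi(gj)\pi(i)$ holds identically only if $g$ fixes both $i$ and $j$. Thus almost every $\pi$ is separating if $G$ fixes at most one state, and none is otherwise.
\end{example}

Part~(a) of the next lemma is Kaehler's Lemma~3.1, with his argument applied to an arbitrary group. Part~(b) will give the converse.

\begin{lem}\label{two}
Let $\pi\in\Delta$.
\begin{enumerate}
\item Suppose that $\pi$ is separating and $A^\top\Pi B=A'^\top\Pi'B'$, where $\pi'\in\Delta$ and $A,B,A',B'$ are invertible, equivariant and stochastic. Then $\pi'$ is separating, and $(\pi',A',B')=(\pi R^\top,RA,RB)$ for some permutation matrix $R$.
\item Suppose that $\pi$ is not separating. Then there is a continuous family $(K_t)_{t>0}$ of equivariant matrices in $\Gamma$, stochastic for $t\le1$, such that
\[
K_1=I,\qquad K_t^\top\Pi K_{1/t}=\Pi,\qquad \det K_t=t^s
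\]
for some integer $s\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $J=A^\top\Pi B$ and $J_g(i,j)=J(gi,gj)$. Equivariance gives $J_g=A^\top\diag(\pi_g)B$, so
\[
J^{-1}J_g=B^{-1}\diag\bigl(\pi(gi)/\pi(i)\bigr)_{i}\,B\qquad(g\in G).
\]
The rows of $B$ are common left eigenvectors of these matrices, and their lists of eigenvalues are the profiles. As the profiles are distinct, every common eigenvector is a multiple of a row of $B$. The same formula holds for $B'$ and $\pi'$. The rows of $B'$ are independent and sum to one, so $B'=RB$ and $\pi'$ is separating. Now $A'^\top\Pi'=A^\top\Pi R^\top$. Taking column sums gives $\pi'=\pi R^\top$, and then $A'=RA$.

(b) Let $[i]$ be the class of states with the same profile as $i$. The profile of $i$ determines that of $gi$, so $G$ permutes the classes. Put $F(i,j)=\pi(j)/\pi([i])$ for $j\in[i]$, and $F(i,j)=0$ otherwise. The ratio $\pi(gj)/\pi(j)$ is constant on each class, so $F$ is equivariant. It is also stochastic and idempotent, and $\Pi F$ is symmetric. Some class has more than one element, so $F\ne I$.

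Take $K_t=F+t(I-F)$ and $s=\operatorname{rank}(I-F)$. Then $K_t^\top\Pi=\Pi K_t$ and $K_tK_{1/t}=I$, and the stated properties follow.
\end{proof}

We next measure the departure of a distribution from invariance by
\[
\chi(\pi)=\frac1{|G|}\sum_{g\in G}\sum_i\frac{(\pi(gi)-\pi(i))^2}{\pi(i)}.
\]
The first two parts of the following lemma are the usual contraction of $\chi^2$-divergence. The third shows that two taxa reveal the value of $\chi$ at their common ancestor.

\begin{lem}\label{clock}
Let $\pi\in\Delta$, and let $P$ be invertible, equivariant and stochastic.
\begin{enumerate}
\item If all entries of $P$ are at least $\alpha\ge0$, then $\chi(\pi P)\le(1-k\alpha)\chi(\pi)$.
\item If $\pi$ is separating and $P$ is not a permutation matrix, then $\chi(\pi P)<\chi(\pi)$.
\item In a regular equivariant model, put $\delta^v_g=\pi^v_g-\pi^v$. For all $a,b\in T$,
\begin{equation}\label{chi}
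\chi(a,b):=\frac1{|G|}\sum_{g\in G}\delta^b_g\,(J^{ab})^{-1}(\delta^a_g)^\top=\chi(\pi^{a\wedge b}).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\delta=\pi_g-\pi$ and $P_0(i,j)=P(i,j)-\alpha$. The entries of $\delta$ sum to zero, so $(\pi P)_g-\pi P=\delta P_0$. By the Cauchy--Schwarz inequality,
\[
(\delta P_0)(j)^2\le(\pi P_0)(j)\sum_i\frac{\delta(i)^2}{\pi(i)}P_0(i,j).
\]
Divide by $(\pi P)(j)$, which is at least $(\pi P_0)(j)$, then sum over $j$ and average over $g$. This proves (a).

With $\alpha=0$, equality throughout requires the profile to be constant on the support of each column of $P$. If $\pi$ is separating, each column then has a single non-zero entry, and $P$ is a permutation matrix. This proves (b).

For (c), let $m=a\wedge b$. The matrices $P^{ma}$ and $P^{mb}$ are products of edge matrices, so $\delta^a_g=\delta^m_gP^{ma}$ and $\delta^b_g=\delta^m_gP^{mb}$. By \eqref{path}, the summand in \eqref{chi} is $\delta^m_g(\Pi^m)^{-1}(\delta^m_g)^\top$.
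\end{proof}

\subsection{Identifiability of the Rooted Topology}

We need the following form of the results of \citet[Proposition~3.1 and Theorem~4.1]{chang}. We include the argument because we make no assumption about the labelling of states.

\begin{prop}\label{chang}
Regular models that agree on pairs have the same unrooted topology. If they agree on triples, there are permutation matrices $R_v$, equal to $I$ for $v\in T$, such that $J'^{uv}=R_uJ^{uv}R_v^\top$ for all nodes $u,v$ of that topology.
\end{prop}

\begin{proof}
The paralinear distance $f(u,v)=-\log\det(P^{uv}P^{vu})$ of \citet{lake} is additive along paths. It is non-negative, and vanishes exactly when $P^{uv}$ is a permutation matrix. A tree metric has a unique representation by a tree with positive edge weights whose unlabelled nodes have degree at least three \citep{buneman,semple}. This proves the first assertion.

Let $m$ be an internal node of the unrooted topology. Choose $a,b,c\in T$ in different components of the tree with $m$ removed, and put $C_l(i,j)=\Pr(X_a=i,X_b=j,X_c=l)$. Then
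\[
(J^{ab})^{-1}C_l=(P^{mb})^{-1}\diag\bigl(P^{mc}(\cdot,l)\bigr)P^{mb}.
\]
The rows of $P^{mc}$ are distinct, so these matrices determine the rows of $P^{mb}$ up to order. Relabel the states of $\theta'$ at $m$ so that $P'^{mb}=P^{mb}$.

For a terminal node $t$ outside the component of $b$, the matrix $J^{tm}=J^{tb}(P^{mb})^{-1}$ is now common to both models. In particular, so is $P^{ma}$. Using $a$ in place of $b$ deals with the remaining $t$. Carry this out at every $m$. Given nodes $u\ne v$, choose $t\in T$ such that $u$ lies on the path from $t$ to $v$. Then $\pi^u$ and $P^{uv}=(J^{tu})^{-1}J^{tv}$ are common to both models.
\end{proof}

\begin{lem}\label{misplaced}
Let $\theta$ and $\theta'$ be regular models that agree on triples. Suppose that the root of $\theta$ has degree two, with edge matrices $A$ and $B$.
\begin{enumerate}
\item If the rooted topologies differ, then $A^{[\pi]}B$ or $B^{[\pi]}A$ has the form $R_1CR_2$, where $C$ is an edge matrix of $\theta'$ and $R_1,R_2$ are permutation matrices.
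\item If $|T|\ge3$, then some edge matrix of $\theta'$ is a row permutation of a matrix of $\theta$ on an edge not incident with $r$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u$ and $v$ be the children of $r$, so that $\{u,v\}$ is an edge of the common unrooted topology. In (a), the root of $\theta'$ does not subdivide this edge. Hence $P'^{uv}$ or $P'^{vu}$ is an edge matrix of $\theta'$, and Proposition~\ref{chang} applies.

In (b), the unrooted topology has at least three pendant edges. In each model, all but at most one of them are undivided and directed towards their terminal node. Apply Proposition~\ref{chang} to a pendant edge that has this property in both.
\end{proof}

\begin{dfn}
A {\it substitution family of dimension $d\ge1$} is the image $\cM=\phi(U)$ of an open set $U\subseteq\R^d$ under an immersion whose values are positive, invertible stochastic matrices.
\end{dfn}

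\begin{thm}\label{main}
Let $\cM=\phi(U)$ be a substitution family of dimension $d$. Consider regular models $\theta$ whose root has degree two, distribution $\pi$, and edge matrices $\phi(x)$ and $\phi(y)$.
\begin{enumerate}
\item Suppose that $d<k(k-1)$. Let $\cN$ be any set of matrices with $\cH^{d+1}(\cN)=0$, such as $\cM$ itself. There is a null set $\mathcal E\subset\Delta\times U\times U$ with the following property. If $(\pi,x,y)\notin\mathcal E$, then every regular model that has its edge matrices in $\cN$ and agrees with $\theta$ on triples has the rooted topology of $\theta$. After relabelling hidden states, the two models have the same joint distribution at the children of the root, and the same matrix on every edge not incident with the root.
\item Suppose that $d=k(k-1)$, that $I\in\overline{\cM}$, and that $|T|\ge3$. For each rooted topology with a root of degree two, there is a non-empty open set of $(\pi,x,y)$ on which the root is not identifiable. Whichever matrices from $\cM$ are put on the other edges, $p_\theta$ also arises from a model with edge matrices in $\cM$ whose root subdivides a different edge.
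\end{enumerate}
\end{thm}

\begin{remark}
The set $\mathcal E$ depends only on $\phi$ and $\cN$. It is the same for all trees, multifurcating or not, and for all matrices on the remaining edges. The competing model need not be generic. Since $\cN$ may be a countable union of families of dimension at most $d$, it is not even necessary to know which of them generated the data.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Choose a Borel set $\cN^*$ of $\cH^{d+1}$-measure zero that contains $R_1\cN R_2$ for all permutation matrices $R_1,R_2$. Let $\mathcal E$ be the Borel set on which
\[
\phi(x)^{[\pi]}\phi(y)\in\cN^*\quad\text{or}\quad\phi(y)^{[\pi]}\phi(x)\in\cN^*.
\]
For each fixed $x$, the first condition defines a null set of $(\pi,y)$, by Lemma~\ref{escape}. The second is symmetric, so $\mathcal E$ is null by Fubini's theorem. Outside $\mathcal E$, Lemma~\ref{misplaced}(a) shows that the rooted topologies coincide. The last assertion follows from Proposition~\ref{chang}.

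(b) Now $\cM$ is open in $\Gamma$. One child $u$ of the root is internal; let $v$ be the other child, and put $A=P^{ru}$ and $B=P^{rv}$. The condition $A^{[\pi]}B\in\cM$ is open. It can be met, because $A^{[\pi]}\to I$ as $A\to I$.

Suppose that it holds, and let $w$ be a child of $u$. Choose $A_1\in\cM$ so close to $I$ that $\pi_1=\pi^uA_1^{-1}$ is positive and $B_1=(A_1^{[\pi_1]})^{-1}P^{uw}$ lies in $\cM$. Suppress $r$, and put a new root with distribution $\pi_1$ on the edge $\{u,w\}$. Use $A_1$ towards $u$, $B_1$ towards $w$, and $A^{[\pi]}B$ on $u\to v$. Both $J^{uw}$ and $P^{uv}$ are unchanged, and hence so is $p_\theta$.
\end{proof}

For models closed under multiplication, only the root distribution has to be generic. A Lie subgroup is understood to have countably many components, but it need not be topologically closed.

\begin{thm}\label{lie}
Let $H$ be a Lie subgroup of $\Gamma$ of dimension $d$, where $1\le d<k(k-1)$. Fix any positive, invertible stochastic matrices $A$ and $B$. For almost every $\pi$ the following holds. If a regular model $\theta$ has a root of degree two, with distribution $\pi$ and edge matrices $A$ and $B$, then every regular model that has its edge matrices in $H$ and agrees with $\theta$ on triples has the rooted topology of $\theta$.
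\end{thm}

\begin{proof}
By Lemma~\ref{misplaced}(a) and symmetry, it suffices to show that the Borel set $W=\{\pi:A^{[\pi]}B\in R_1HR_2\}$ is null for each pair of permutation matrices. Let $U$ be a small neighbourhood of zero in the Lie algebra of $H$, so that $\psi(x)=BR_2^{-1}e^{x}R_2$ is an immersion on $U$. As $H$ is a group, $A^{[\pi]}\psi(x)\in R_1HR_2$ for all $(\pi,x)\in W\times U$. Since $\cH^{d+1}(H)=0$, Lemma~\ref{escape} shows that $W\times U$ is null. Therefore $W$ is null.
\end{proof}

For equivariant models we can name the exceptional set exactly, and pairs of taxa are enough.

\begin{thm}\label{eqroot}
Let $\theta$ be a positive equivariant model, with a root of any degree.
\begin{enumerate}
\item If $\pi$ is not invariant, then for all $a,b\in T$ the terminal descendants of $a\wedge b$ form the set
\begin{equation}\label{cluster}
\{c\in T:\chi(a,c)\le\chi(a,b)\}.
\end{equation}
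Every positive equivariant model that agrees with $\theta$ on pairs has the same rooted topology.
\item If $\pi$ is invariant, then every rooting of the unrooted topology carries a positive equivariant model with terminal distribution $p_\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We have $\delta^v_g=\delta^r_gP^{rv}$ with $P^{rv}$ invertible, so $\chi(\pi^v)>0$ at every node. By Lemma~\ref{clock}(a), $\chi$ decreases strictly along every edge. The nodes $a\wedge b$ and $a\wedge c$ both lie on the path from $r$ to $a$, so \eqref{chi} gives \eqref{cluster}. The sets of terminal descendants, ordered by inclusion, determine the rooted topology. (A terminal node counts as its own descendant.) A competing model has the same positive values $\chi(a,b)$. Its root distribution is therefore not invariant either, and the same description applies to it.

(b) Every $\pi^v$ is now invariant, so reversal preserves equivariance. Thus $P^{uv}$ is positive and equivariant for all $u\ne v$, and any node of the unrooted topology can serve as the root. To root inside an edge $\{u,v\}$, let $K=tI+(1-t)\mathbf 1\pi^u$, where $\mathbf 1$ is the column of ones and $t<1$ is close to one. Give the new root the distribution $\pi^u$ and the edge matrices $K$ and $K^{-1}P^{uv}$. These are positive and equivariant. They leave $J^{uv}$ unchanged, because $K^\top\Pi^u=\Pi^uK$.
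\end{proof}

\subsection{When the Full Model Is Determined}

Theorem~\ref{main} leaves only the root distribution and the two matrices at the root undetermined. These have $k-1+2d$ parameters and are seen through a joint distribution with $k^2-1$ parameters, so they cannot be generically identifiable if $d>k(k-1)/2$. We now settle their identifiability for equivariant models, and then locally for all closed models.

\begin{thm}\label{full}
Let $\theta$ be a regular equivariant model, with a root of any degree.
\begin{enumerate}
\item If the root distribution is separating, then every regular equivariant model that agrees with $\theta$ on triples is equivalent to $\theta$. Agreement on pairs suffices if the distribution at every internal node is also separating.
\item If $\theta$ is positive and its root distribution is not separating, then uncountably many inequivalent regular equivariant models have terminal distribution $p_\theta$. If the root has degree two, they may be taken positive and with the rooted topology of $\theta$.
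\end{enumerate}
\end{thm}

\begin{remark}
\citet{kaehler} fixes the labelling by means of a set $\mathcal R$ of matrices. He requires that from each internal node some path to a terminal node carries only matrices in $\mathcal R$, and that no non-trivial row permutation of $P^{uv}$ lies in $\mathcal R$ for adjacent $u$ and $v$. Equivalent models that both satisfy these conditions are equal. Indeed, along such a path, $R_v=I$ implies $R_u^\top P'^{uv}=P^{uv}\in\mathcal R$, and so $R_u=I$. Part~(a) therefore contains his Theorem~3.1, where we read his asymmetry hypothesis as including a terminal root.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{full}]
(a) Let $\theta'$ be regular and equivariant and agree with $\theta$ on pairs. Put $\chi^*=\max_{a,b}\chi(a,b)$. By Lemma~\ref{clock}, $\chi^*$ is the value of $\chi$ at the root in both models, and in $\theta$ we have
\begin{equation}\label{top}
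\chi(a,b)=\chi^*\iff a\wedge b=r.
\end{equation}
Choose $a,b$ whose most recent common ancestor in $\theta'$ is its root. Then $a\wedge b=r$ in $\theta$, and Lemma~\ref{two}(a), applied to $J^{ab}$, shows that $\pi'$ is separating. Hence \eqref{top} also holds in $\theta'$.

These pairs locate the root in the common unrooted topology. It is the terminal node $a$ if and only if $\chi(a,a)=\chi^*$. If there is no such $a$, then \eqref{top} gives the partition of $T$ among the children of the root. A partition into two blocks specifies an edge, and one into more blocks specifies a node. The rooted topologies therefore coincide.

Suppose that the models agree on triples. Unless the root has degree two, Proposition~\ref{chang} finishes the proof. If the root has children $u$ and $v$, choose terminal descendants $a$ of $u$ and $b$ of $v$. Lemma~\ref{two}(a) determines $\pi$, $P^{ra}$ and $P^{rb}$ up to one relabelling at $r$. These quantities do not depend on the labelling at other internal nodes. Proposition~\ref{chang} determines all matrices away from the root, and finally
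\[
P^{ru}=P^{ra}(P^{ua})^{-1},\qquad P^{rv}=P^{rb}(P^{vb})^{-1}.
\]

Suppose instead that the models agree on pairs and that every internal distribution of $\theta$ is separating. For an internal node $m=a\wedge b$, Lemma~\ref{two}(a) determines $\pi^m$, $P^{ma}$ and $P^{mb}$ up to a permutation $R_m$. Every terminal descendant $c$ of $m$ satisfies $a\wedge c=m$ or $b\wedge c=m$. Thus \eqref{path} gives $P'^{mc}=R_mP^{mc}$. For terminal $m$ this holds with $R_m=I$. On an edge $u\to v$, choose a terminal descendant $c$ of $v$ and use $P^{uv}=P^{uc}(P^{vc})^{-1}$.

(b) Take $K_t$ from Lemma~\ref{two}(b), with $t<1$ close to one. If the root has degree two, replace its edge matrices $A,B$ by $K_tA$ and $K_{1/t}B$. These are positive, and $A^\top\Pi B$ is unchanged. For a root of any other degree, subdivide an edge $r\to v$ by a new root with distribution $\pi$. Use $K_t$ towards $r$ and $K_{1/t}P^{rv}$ towards $v$. This leaves $J^{rv}$ unchanged, and the new model is regular. In both cases the absolute determinants of the two root matrices vary with $t$. Relabelling preserves them, so we obtain uncountably many inequivalent models.
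\end{proof}

Now let $H$ be a Lie subgroup of $\Gamma$ with Lie algebra $\fh$. Define
\[
\fh^\pm_\pi=\{Q\in\fh:\pi(i)Q(i,j)=\pm\pi(j)Q(j,i)\text{ for all }i\ne j\},
\]
and let $\nu$ be the minimum over $\pi\in\Delta$ of $\dim\fh^+_\pi+\dim\fh^-_\pi$. The defining equations depend linearly on $\pi$, so the minimum is attained on an open set with null complement.

\begin{prop}\label{local}
Let $\theta$ be positive, with edge matrices in $H$ and a root of degree two whose distribution attains $\nu$. Near $\theta$, the models with the same rooted topology, edge matrices in $H$ and terminal distribution $p_\theta$ form a manifold of dimension $\nu$. In particular, the full model is locally identifiable if and only if $\nu=0$.
\end{prop}

\begin{example}
In the equal-input model, $\fh$ consists of the matrices in $\cL$ whose off-diagonal entries $Q(i,j)$ depend only on $j$. For $k\ge3$ we have $\dim\fh_\pi^+=1$ and $\fh_\pi^-=0$. The two-taxon model is then never identifiable at positive parameters. Nevertheless, Theorem~\ref{lie} identifies the edge that contains the root.
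\end{example}

\begin{proof}[Proof of Proposition~\ref{local}]
Close to $\theta$, the permutations in Proposition~\ref{chang} must be trivial, since the matrices $P^{ma}$ have distinct rows. The set in question is therefore, locally, a fibre of the map $(\pi,A,B)\mapsto A^\top\Pi B$ on $\Delta\times H\times H$. For $X,Y\in\fh$, the derivative in the direction $(\dot\pi,XA,YB)$ is
\[
A^\top\bigl(X^\top\Pi+\diag\dot\pi+\Pi Y\bigr)B .
\]
The off-diagonal entries of the middle factor vanish when $\pi(j)X(j,i)+\pi(i)Y(i,j)=0$ for all $i\ne j$. This is equivalent to $Y-X\in\fh^+_\pi$ and $Y+X\in\fh^-_\pi$. The diagonal entries then vanish for exactly one $\dot\pi$. Its entries sum to zero, because $X$ and $Y$ have zero row sums. Thus the kernel has dimension $\nu$ throughout a neighbourhood of $\theta$, and the constant rank theorem applies.
\end{proof}

\subsection{Models in Continuous Time}

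Suppose now that $P^{uv}=\exp Q^{uv}$, where $Q^{uv}$ is an irreducible rate matrix that includes the length of the edge. Such models are positive. In the second and fourth classes below, parameters are shared between edges. The shared parameters are unknown, and a competing model may use different values.

\begin{cor}\label{cts}
Let $\theta$ have a root of degree two with an unconstrained distribution. In each of the following classes, every model of the class that agrees with $\theta$ on triples has its rooted topology, under the stated genericity condition.
\begin{enumerate}
\item Each edge has its own rate matrix from an immersed family of dimension $d$, where $1\le d<k(k-1)$, whose members have real eigenvalues. This includes the branch-specific GTR and HKY models. The conclusion holds for almost all parameters.
\item $k\ge3$, $|T|\ge3$, and $Q^{uv}(i,j)=\rho(i,j)x^{uv}(j)$ for $i\ne j$. Here $\rho$ is positive, symmetric and common to all edges, and each edge has its own positive vector $x^{uv}$, as in \citet{yang}. The conclusion holds for every $\rho$ and every choice of vectors away from the root, and for almost every choice of $\pi$ and the two vectors at the root.
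\item All rate matrices belong to a fixed proper Lie subalgebra of $\cL$. The conclusion holds for every choice of rate matrices and almost every $\pi$.
\item $|T|\ge3$ and $Q^{uv}=t^{uv}Q$ for a common $Q$, as in \citet{yap}. The conclusion holds for every $Q$, all positive lengths $t^{uv}$, and almost every $\pi$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) The derivative of the matrix exponential is invertible unless two eigenvalues differ by a non-zero multiple of $2\pi\sqrt{-1}$ \citep[Chapter~3]{higham}. Exponentiation therefore gives a substitution family, and Theorem~\ref{main}(a) applies.

(b) These rate matrices are reversible, with stationary distribution proportional to $x^{uv}$. As in (a), each $\rho$ gives a substitution family $\cM_\rho$ of dimension $k<k(k-1)$. A single member of $\cM_\rho$ determines its rate matrix, as its principal logarithm. It then determines $x$ and $\rho$ up to scale, and so determines $\cM_\rho$. Fix the matrices of $\theta$ away from the root. By Lemma~\ref{misplaced}(b), there are only finitely many possibilities for the family $\cM_{\rho'}$ of a competing model, whatever the parameters at the root. Apply Theorem~\ref{main}(a) with $\cN$ equal to their union.

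(c) Apply Theorem~\ref{lie} to the connected Lie subgroup with the given Lie algebra.

(d) The edge matrices of a competing model commute with each other. By Lemma~\ref{misplaced}(b), they all lie in the centraliser $H_C\subseteq\Gamma$ of a positive matrix $C$, taken from a finite list that does not depend on $\pi$. The Lie algebra of the algebraic group $H_C$ contains $C-I\ne0$. It does not contain $Z=e_1(e_2-e_1)^\top$, because $(ZC)(2,2)=0$ while $(CZ)(2,2)=C(2,1)>0$. Apply Theorem~\ref{lie} to each $H_C$.
\end{proof}

Whenever an edge matrix is identified and has only one logarithm in the class considered, its rate matrix is identified too.

\section{Reconstruction from Data: Consistency and Sequence Length}\label{data}

Suppose that we observe $n$ independent columns drawn from $p_\theta$. Call a rooted topology {\it binary} if its root has degree two and its other internal nodes have degree three.

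\begin{thm}\label{mle}
Let $\cK$ be a compact set of stochastic matrices. Let $\hat\theta_n$ maximise the likelihood over all binary rooted topologies, all root distributions, and all edge matrices in $\cK$. Suppose that $\theta$ is a regular model in this class.
\begin{enumerate}
\item Suppose that $\cH^{d+1}(\cK)=0$, and that $\cK$ contains a substitution family $\phi(U)$ of dimension $d<k(k-1)$. For almost every $(\pi,x,y)$, if $\theta$ has root distribution $\pi$ and root matrices $\phi(x),\phi(y)$, then almost surely $\hat\theta_n$ has the correct rooted topology for all large $n$.
\item Suppose that $\cK$ consists of the equivariant stochastic matrices and that $\pi$ is separating. Then almost surely every limit point of $(\hat\theta_n)$ is equivalent to $\theta$.
\end{enumerate}
\end{thm}

In (a), we may take $\cK=\overline{\cM}$ for any semialgebraic family $\cM$, since closure preserves its dimension. The second result below gives an explicit estimator. Let $\hat\chi(a,b)$ be obtained from \eqref{chi} by using observed frequencies.

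\begin{thm}\label{sample}
Let $\theta$ be a positive equivariant model. Suppose that all entries of its edge matrices are at least $\alpha>0$, that all singular values of the $J^{ab}$ with $a,b\in T$ are at least $\sigma>0$, and that $\chi(\pi)\ge\varepsilon^2$ with $0<\varepsilon\le1$. If $0<\eta<1$ and
\[
n\ge\frac{6050}{\alpha^2\sigma^4\varepsilon^2}\Bigl(k^2+\log\frac{|T|^2}{\eta}\Bigr),
\]
then with probability at least $1-\eta$ the sets
\[
\{c\in T:(1-\alpha)\hat\chi(a,c)\le\hat\chi(a,b)\},\qquad a,b\in T,
\]
are exactly the sets of terminal descendants of the nodes of $\theta$. For every non-trivial $G$, the order $\varepsilon^{-2}$ is optimal among all estimators of the rooted topology.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{mle}]
As in \citet{chang} and \citet{kaehler}, the issue is identifiability on the boundary of the parameter space. Let $\hat p_n$ be the empirical distribution and $D$ the Kullback--Leibler divergence. Almost surely,
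\[
D(\hat p_n\|p_{\hat\theta_n})\le D(\hat p_n\|p_\theta)\to0.
\]
By Pinsker's inequality and continuity, every limit point $\theta'$ has $p_{\theta'}=p_\theta$. All the $J^{ab}$ are invertible, so $\theta'$ has a positive root distribution and invertible edge matrices.

The distance $f$ from the proof of Proposition~\ref{chang} gives non-negative weights to the $2|T|-3$ edges of the unrooted topology of $\theta'$. Contracting those of weight zero must produce the unrooted topology of $\theta$, which has the same number of edges. So no weight is zero. Thus either $\theta'$ is regular, or its only permutation matrix lies on one of its two root edges, say $P'^{ru}=R$.

In the latter case, contract that edge. We obtain a regular model rooted at $u$, with the same terminal distribution and with matrix $R^\top P'^{rv}$ on $u\to v$. Its root does not have degree two. In (a), this contradicts Theorem~\ref{main}(a) with $\cN=\bigcup_RR\cK$. In (b), the contracted model is equivariant, which contradicts Theorem~\ref{full}(a).

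Hence $\theta'$ is regular, and the same theorems show that it has the correct rooted topology in (a) and is equivalent to $\theta$ in (b). The parameter space is compact and there are finitely many topologies, so both statements follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sample}]
For a family of vectors $\delta=(\delta_g)$, write $\|\delta\|^2=|G|^{-1}\sum_g\|\delta_g\|_2^2$. Then $\|\delta^a\|^2\le\chi(\pi^a)\le\chi(a,b)\le\chi(\pi)$. Given $a$, choose $c$ with $a\wedge c=r$. By \eqref{chi},
\[
\chi(\pi)\le\sigma^{-1}\|\delta^a\|\,\|\delta^c\|\le\sigma^{-1}\sqrt{\chi(\pi^a)\chi(\pi)}.
\]
It follows that $\chi(a,b)\ge\sigma^2\varepsilon^2$ for all $a$ and $b$.

Put $\tau=\alpha\sigma^2\varepsilon/55$. Apply Hoeffding's inequality to each subset of the $k^2$ cells of each $J^{ab}$. With probability at least
\[
1-|T|^22^{k^2}e^{-n\tau^2/2}\ge1-\eta,
\]
every $\hat J^{ab}$ is within $\tau$ of $J^{ab}$ in entrywise $\ell_1$ norm. Assume this event, and abbreviate $J=J^{ab}$ and $\chi=\chi(a,b)$. Since $\tau\le\sigma/2$, we have, with the operator norm for matrices,
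\[
\|\hat J^{-1}\|\le2/\sigma,\qquad\|\hat J^{-1}-J^{-1}\|\le2\tau/\sigma^2,\qquad\|\hat\delta^a-\delta^a\|\le2\tau,
\]
and likewise for $b$. Expanding \eqref{chi} gives
\[
|\hat\chi-\chi|\le\frac{2\tau}{\sigma^2}\chi+\frac2\sigma\bigl(4\tau\sqrt\chi+4\tau^2\bigr)
\le\Bigl(\frac{2\tau}{\sigma^2}+\frac{8\tau}{\sigma^2\varepsilon}+\frac{8\tau^2}{\sigma^3\varepsilon^2}\Bigr)\chi\le\frac\alpha5\chi .
\]
So every ratio of two values of $\chi$ is estimated to within a factor of $(1+\alpha/5)/(1-\alpha/5)\le1+\alpha/2$.

If $c$ descends from $a\wedge b$, then $\chi(a,c)\le\chi(a,b)$. Otherwise Lemma~\ref{clock}(a) gives $\chi(a,b)\le(1-2\alpha)\chi(a,c)$. Since $(1-\alpha)(1+\alpha/2)<1$ and $(1-2\alpha)(1+\alpha/2)<1-\alpha$, the stated rule decides both cases correctly.

For optimality, use Theorem~\ref{eqroot}(b) to choose two positive equivariant models with invariant root distributions, different rooted topologies, and the same terminal distribution $p$. Choose a vector $w$ with sum zero, scaled so that $|G|^{-1}\sum_g\|w_g-w\|_2^2=1$. Add $\varepsilon w$ to both root distributions. For all small $\varepsilon$, both perturbed models satisfy the hypotheses with fixed $\alpha$ and $\sigma$. Their terminal distributions differ from the positive distribution $p$ by $O(\varepsilon)$, so the divergence between them is $O(\varepsilon^2)$. By Pinsker's inequality, the total variation distance between samples of size $n$ is $O(\varepsilon\sqrt n)$. An estimator that is correct with probability at least $2/3$ under both models therefore needs $n$ to be at least a constant multiple of $\varepsilon^{-2}$.
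\end{proof}

\section{Discussion}\label{discussion}

Among smooth positive families that allow short branches, the ability to locate a bifurcating root with a free distribution depends only on dimension. A single equality constraint on the edge matrices is enough. What symmetry adds is an explicit description of the exceptional parameters, together with a quantity, $\chi$, that decreases along every lineage and can be read from pairs of sequences. This quantity plays the part of a molecular clock, although rates may vary freely between edges.

The results have limits. Theorem~\ref{main} is generic, and it gives no rate of convergence. Outside the equivariant case, our criterion for the two matrices at the root is local and applies only to closed models. The root distribution must be free. Our theorems thus cover the variant with a free root distribution that \citet{hannaford} mention, but not their main model, in which the root distribution is stationary for the adjacent rate matrix.

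We have also assumed that all sites follow the same process. The results apply to each of several known site classes, but we have not treated hidden variation in rates. That extension would need a replacement for Proposition~\ref{chang} that remains valid inside an arbitrary substitution family.

\end{document}
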